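\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\Popt}{P_{\mathsf{opt}}}
\newcommand{\Pfb}{P_{\mathsf{fb}}}
\newcommand{\Pdet}{P_{\mathsf{det}}}
\newcommand{\Jfb}{J_{\mathsf{fb}}}
\newcommand{\Jdet}{J_{\mathsf{det}}}
\newcommand{\Jz}{J_{\mathsf{ZEC}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Quadratic Decay of the Optimal Estimation Cost for Witsenhausen Counterexample with Causal Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the vector-valued Witsenhausen counterexample with causal encoder and noncausal decoder, the estimation cost can be made zero above a power threshold $P_0$. We determine how the optimal cost vanishes there. For all source and noise variances $Q,N>0$, it is asymptotic to $(P_0-P)^2/(4D_0)$ as $P\uparrow P_0$, where $P_0$ and $D_0$ are given by a single-letter quantization problem. The converse shows that, as the estimation cost $S$ tends to zero, test channels and channel feedback together save a power of at most $\exp(-cS^{-1/4})$ over deterministic descriptions, with $c=c(Q,N)>0$. If first $Q\to\infty$ and then $S\to0$, with $N=1$ and $\kappa=\pi e/6$, the optimal power is $(\sqrt\kappa-\sqrt S)^2/(1-S)-\frac6{25}\sqrt\kappa\,S^{7/2}+o(S^{7/2})$. We also answer a question of Zhao, Oechtering and Le Treust. Whenever their binary zero estimation cost (ZEC) scheme needs a power $P^*<Q$, their Non-ZEC scheme strictly outperforms time-sharing between that scheme and the Gaussian strategy at all powers slightly below $P^*$.
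\end{abstract}

\section{Introduction}

Witsenhausen's counterexample \cite{wits} shows that a controller can gain by making the state easy for a second controller to estimate. In the vector-valued version \cite{GS}, block coding can remove the estimation cost altogether. For a noncausal encoder, Grover, Wagner and Sahai \cite{GWS} found the least power that does so, and gave a lower bound on the whole power-estimation trade-off.

For a causal encoder, the cost region has a single-letter characterization \cite{ZLO}, related to causal state communication \cite{CKM}. It involves two auxiliary random variables (aux.\ RVs): a codeword $W_1$ and a description $W_2$. The best jointly Gaussian choice amounts to time-sharing between affine strategies \cite{CDC}. Zhao, Oechtering and Le Treust \cite{ZEC} obtained zero estimation cost (ZEC) at much lower power by letting $W_2$ carry the sign of the source. Their extended paper \cite{journal} treats multi-level quantizers and feedback.

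To go below the power of their ZEC scheme, the authors of \cite{ZEC} pass $W_2$ through a test channel. They observe numerically that this Non-ZEC scheme behaves like time-sharing, and ask whether it can ever beat time-sharing between the ZEC and Gaussian strategies. This leads to a more basic question: how much power can a small estimation cost $S$ buy, and is a test channel the way to buy it?

We show that the saving is $(2+o(1))\sqrt{D_0S}$ for every $Q,N>0$, where $D_0$ is the quantization distortion of optimal ZEC schemes. It is attained by keeping $W_2$ deterministic and giving the quantizer a small slope. Test channels and feedback add less than any power of $S$. In the limit $Q/N\to\infty$ we obtain the optimal power in closed form through order $S^{7/2}$. The best earlier converse that we know is the noncausal one of \cite[Corollary 1]{GWS}. In this limit it reads $P\ge(\sqrt N-\sqrt S)^2$, which already misses the constant term by the factor $\pi e/6$. We also answer the question of \cite{ZEC} in the affirmative.

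The ingredients of our schemes are known. Sloped quantizers appear in the scalar problem \cite{BPZ,LLH,LoPE}, in information embedding \cite{CW}, and in coding with causally known interference \cite{ESZ}. The constant $\pi e/6$ is the space-filling loss of scalar quantization \cite{GP}. The main contribution is the converse, which rounds an arbitrary randomized description to a deterministic one at a very small loss.

Section \ref{sec:model} states the model. Section \ref{sec:slope} presents the sloped scheme and its optimality, Section \ref{sec:hr} treats high resolution, and Section \ref{sec:non} returns to the Non-ZEC scheme. Section \ref{sec:con} concludes. The full derivations are in the appendix.

\section{System Model}\label{sec:model}

Fix $Q,N>0$. The source $X_0^n\sim\mathcal N(0,Q\mathbb I)$ and the noise $Z^n\sim\mathcal N(0,N\mathbb I)$ are independent, and at each time
\[
X_1=X_0+U_1,\qquad Y=X_1+Z.
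\]
Information is measured in nats, $\phi$ is the standard Gaussian density, and $\mmse(A|B)=\E(A-\E[A|B])^2$.

\begin{definition}\label{def:ach}
A control design consists of possibly stochastic maps $X_0^t\mapsto U_{1,t}$, $t\le n$, and $Y^n\mapsto U_2^n$. With feedback, $U_{1,t}$ may also depend on $Y^{t-1}$. A pair $(P,S)$ is achievable if, for a sequence of designs with $n\to\infty$,
\[
\frac1n\sum_{t=1}^nU_{1,t}^2\to P,\qquad \frac1n\sum_{t=1}^n(X_{1,t}-U_{2,t})^2\to S
\]
in $L^1$. Let $\Popt(S)$ be the infimum of the powers achievable with estimation cost at most $S$. Let $\Pfb(S)$ be the same infimum with feedback.
\end{definition}

The only coding theorem we use is the direct part of the single-letter characterization.

\begin{theorem}[{\cite[Theorem II.3]{ZLO}}]\label{thm:coding}
Suppose that a distribution of the form
\[
\mathcal P_{X_0}\mathcal P_{W_1}\mathcal P_{W_2|X_0,W_1}\mathcal P_{U_1|X_0,W_1}\mathcal P_{X_1,Y|X_0,U_1}\mathcal P_{U_2|W_1,W_2,Y}
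\]
has finite costs $P=\E U_1^2$ and $S=\E(X_1-U_2)^2$, and that
\begin{equation}\label{eq:M}
M:=I(W_1,W_2;Y)-I(W_2;X_0|W_1)\ge0.
\end{equation}
Then $(P,S)$ is achievable without feedback.
\end{theorem}

We call $M$ the \emph{margin}, call a scheme \emph{admissible} if $M\ge0$, and write $W=(W_1,W_2)$. The following schemes use no test channel.

\begin{definition}
In a \emph{partition scheme}, $W_1$ is independent of $X_0$, and both $W_2$ and $X_1$ are functions of $(X_0,W_1)$. We require $W_2$ to be discrete, $H(W_2|W_1)<\infty$ and $\E X_1^2<\infty$. Its costs and margin are
\begin{gather*}
P=\E(X_1-X_0)^2,\qquad S=\mmse(X_1|W,Y),\\
M=h(Y)-h(Y|W)-H(W_2|W_1).
\end{gather*}
It is a \emph{ZEC scheme} if $X_1$ is a function of $W$. In that case $S=0$, and we set $D=\mmse(X_0|W)\le\min\{P,Q\}$.
\end{definition}

Let $\Pdet(S)$ be the infimum of the power over admissible partition schemes with estimation cost at most $S$. By Theorem \ref{thm:coding},
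\begin{equation}\label{eq:order}
\Pfb(S)\le\Popt(S)\le\Pdet(S).
\end{equation}
Two schemes are time-shared by including a selector in $W_1$. This averages $P$, $S$, $D$, $h(Y|W)$ and $H(W_2|W_1)$, while $h(Y)$ is concave. In particular, $\Pdet$ is convex.

An admissible partition scheme satisfies $I(X_0;W,Y)=H(W_2|W_1)+I(X_0;Y|W)\le I(X_1;Y)$. As in \cite{GS}, the Gaussian rate-distortion and capacity formulas then give
\begin{equation}\label{eq:basic}
\mmse(X_0|W,Y)\ge\frac{QN}{N+(\sqrt Q+\sqrt P)^2}.
\end{equation}
The left side is at most $2(P+S)$, and it equals $D$ for a ZEC scheme.

\section{The Sloped ZEC Scheme}\label{sec:slope}

With both extrema taken over admissible ZEC schemes, define
\begin{equation}\label{eq:P0}
P_0=\inf P,\qquad D_0=\lim_{\eta\downarrow0}\ \sup\{D:P\le P_0+\eta\}.
\end{equation}
The scheme $X_1=0$ and inequality \eqref{eq:basic} show that
\[
\frac{QN}{N+4Q}\le D_0\le P_0\le Q.
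\]

Take a ZEC scheme with aux.\ RVs $W$, state $T=T(W)$, power $P$ and distortion $D$. For a slope $\alpha\in[0,1]$, keep $W$ and set
\begin{equation}\label{eq:sloped}
\left|\begin{aligned}
X_1&=T+\alpha\,(X_0-\E[X_0|W]),\\
U_1&=X_1-X_0,\\
U_2&=\E[X_1|W,Y].
\end{aligned}\right.
\end{equation}
The power falls to $P-(2\alpha-\alpha^2)D$, and the estimation cost is at most $\alpha^2D$. We show in the appendix that the margin drops by only $O(\alpha^{3/2})$, which a small amount of time-sharing repairs. So an estimation cost $S$ buys a power of about $2\sqrt{DS}$. No control design does better.

\begin{theorem}\label{thm:main}
For all $Q,N>0$, we have $\Popt(0)=\Pfb(0)=P_0$. As $S\downarrow0$, each of the three functions in \eqref{eq:order} equals
\begin{equation}\label{eq:sqrt}
P_0-2\sqrt{D_0S}+o(\sqrt S).
\end{equation}
Moreover, there are $c,S_0>0$, depending on $(Q,N)$, such that
\begin{equation}\label{eq:exp}
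\Pdet(S)-\Pfb(S)\le\exp(-cS^{-1/4}),\quad 0<S<S_0.
\end{equation}
\end{theorem}

Inverting \eqref{eq:sqrt}, the optimal estimation cost at power $P$ is
\[
S^*(P)=(1+o(1))\frac{(P_0-P)^2}{4D_0}\qquad\text{as }P\uparrow P_0.
\]
By \eqref{eq:exp}, partition schemes without feedback attain the optimal power to every order in $S$.

\begin{remark}
In the feedback model of Definition \ref{def:ach}, zero estimation cost needs a power of at least $QN/(N+4Q)$. This disagrees with the statement in \cite{journal} that feedback allows zero power and zero estimation cost simultaneously at low noise. Our converse starts from Definition \ref{def:ach} and uses no result of that paper.
\end{remark}

\section{The High-Resolution Regime}\label{sec:hr}

We now make the scheme explicit. Let $\kappa=\pi e/6$. For a step $\Delta>0$, with $d=\Delta^2/12$, and for $\sigma\ge0$, consider
\begin{equation}\label{eq:dither}
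\left|\begin{aligned}
W_1&\sim\mathrm{Unif}[0,\Delta),\\
W_2&=\text{the integer nearest to }(X_0-W_1)/\Delta,\\
T&=W_1+\Delta W_2,\qquad V=X_0-T,\\
X_1&=T+\sigma V/\sqrt d.
\end{aligned}\right.
\end{equation}
The error $V$ is uniform with variance $d$ and independent of $X_0$. Since $U_1=(\sigma/\sqrt d-1)V$, we have $h(Y)\ge h(X_0+Z)$. Also $h(Y|W)\le h(Y-T)\le\frac12\ln(2\pi e(N+\sigma^2))$. As in \cite{ZF},
\[
H(W_2|W_1)=I(X_0;T)=h(T)-\ln\Delta\le\frac12\ln\frac{\kappa(Q+d)}d.
\]
Hence the scheme is admissible for
\begin{equation}\label{eq:d}
d=\frac{\kappa Q(N+\sigma^2)}{Q+N-\kappa(N+\sigma^2)},
\end{equation}
provided that the denominator is positive. Estimating $X_1-T$ linearly from $Y-T$ gives
\begin{equation}\label{eq:costs}
P=(\sqrt d-\sigma)^2,\qquad S\le\frac{N\sigma^2}{N+\sigma^2}.
\end{equation}

For the parameters $Q=1$, $N=0.15$ of \cite{ZEC}, these formulas give $S=0$ at $P<0.229$, and $S\le0.012$ at $P<0.152$. The ZEC scheme of \cite{ZEC} needs $P=0.383$, and its Non-ZEC scheme always needs $P\ge0.363$.

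At high resolution, \eqref{eq:dither} with the MMSE decoder is optimal through the seventh order in $\sqrt S$.

\begin{theorem}\label{thm:hr}
Fix $N>0$ and let
\[
p(s)=\frac{(\sqrt\kappa-\sqrt s)^2}{1-s}-\frac6{25}\sqrt\kappa\,s^{7/2}.
\]
Then, as $s\downarrow0$,
\[
\limsup_{Q\to\infty}\left|\frac{\Popt(sN)}N-p(s)\right|=o(s^{7/2}).
\]
The same holds for $\Pfb$ and $\Pdet$.
\end{theorem}

The first term of $p$ is the limit of \eqref{eq:d}--\eqref{eq:costs}. The second is the gain from decoding the uniform residual $X_1-T$ nonlinearly.

\section{The Non-Zero Estimation Cost Scheme Revisited}\label{sec:non}

The Non-ZEC scheme of \cite{ZEC} has parameters $a,V_1\ge0$ and $\gamma\in[0,\frac12]$:
\begin{equation}\label{eq:non}
\left|\begin{aligned}
W_1&\sim\mathcal N(0,V_1),\\
W_2&=a\,\chi\,\mathsf{sign}(X_0),\\
X_1&=W_1+a\,\mathsf{sign}(X_0).
\end{aligned}\right.
\end{equation}
Here $\chi$ is an independent sign, equal to $-1$ with probability $\gamma$. The power is $V_1+Q+a^2-2a\sqrt{2Q/\pi}$. The case $\gamma=0$ is the binary ZEC scheme, whose least admissible power is denoted by $P^*$. The case $V_1=0$, $\gamma=\frac12$ is Witsenhausen's two-point strategy. Let $S_{\mathsf{Non}}(P)$ be the infimum of the estimation cost over admissible schemes \eqref{eq:non} of power $P$.

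\begin{theorem}\label{thm:non}
Suppose that $P^*<Q$. Then, as $\delta\downarrow0$,
\[
S_{\mathsf{Non}}(P^*-\delta)=\Theta\!\left(\frac{\delta}{\ln(1/\delta)}\right).
\]
Any time-sharing among binary ZEC schemes, affine strategies and two-point strategies with power $P^*-\delta$ has estimation cost at least $c\delta$, where $c=c(Q,N)>0$. Hence the Non-ZEC scheme is strictly better for all small $\delta>0$.
\end{theorem}

The optimal Gaussian strategy is a time-sharing of affine ones \cite{CDC}, so this answers the question of \cite{ZEC}. The hypothesis holds whenever $N<2Q/(3\pi)$, and thus at $Q=1$, $N=0.15$. Indeed, $a=\sqrt{2Q/\pi}$ and $V_1=3N$ give $h(Y)\ge h(Z)+\ln2$ at power $Q-2Q/\pi+3N$.

The advantage over time-sharing is only a logarithmic factor, which is consistent with the nearly straight curve observed in \cite{ZEC}. A slope, in contrast, makes the cost quadratic in the power deficit.

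\section{Conclusion}\label{sec:con}

Just below the ZEC threshold, sloped quantization is optimal to first order for all $Q,N$. Its dithered uniform version is optimal through order $S^{7/2}$ in the high-resolution limit. The converse results are asymptotic in $S$, and the optimal trade-off at intermediate costs is not determined here. We also have no general closed form for $P_0$ and $D_0$ at finite $Q/N$, and we do not know the best exponent in \eqref{eq:exp}.

\begin{thebibliography}{99}
\bibitem{wits} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol. 6, 1968.
\bibitem{GS} P. Grover and A. Sahai, ``Witsenhausen's counterexample as assisted interference suppression,'' \emph{Int. J. Syst. Control Commun.}, vol. 2, 2010.
\bibitem{GWS} P. Grover, A. B. Wagner, and A. Sahai, ``Information embedding and the triple role of control,'' arXiv:1306.5018.
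\bibitem{ZLO} M. Zhao, M. Le Treust, and T. J. Oechtering, ``Coordination coding with causal encoder for vector-valued Witsenhausen counterexample,'' in \emph{Proc. IEEE ISIT}, 2024, pp. 3255--3260.
\bibitem{CKM} C. Choudhuri, Y.-H. Kim, and U. Mitra, ``Causal state communication,'' arXiv:1203.6027.
\bibitem{CDC} M. Zhao, T. J. Oechtering, and M. Le Treust, ``Optimal Gaussian strategies for vector-valued Witsenhausen counterexample with non-causal state estimator,'' in \emph{Proc. IEEE CDC}, 2024, pp. 8447--8452.
\bibitem{ZEC} M. Zhao, T. J. Oechtering, and M. Le Treust, ``Zero estimation cost strategy for Witsenhausen counterexample with causal encoder,'' arXiv:2501.18308.
\bibitem{journal} M. Zhao, T. J. Oechtering, and M. Le Treust, ``Joint communication and control: Causal coordination coding for Witsenhausen counterexample,'' arXiv:2401.16926, extended version.
\bibitem{BPZ} M. Baglietto, T. Parisini, and R. Zoppoli, ``Numerical solutions to the Witsenhausen counterexample by approximating networks,'' \emph{IEEE Trans. Autom. Control}, vol. 46, 2001.
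\bibitem{LLH} J. Lee, E. Lau, and Y.-C. Ho, ``The Witsenhausen counterexample: A hierarchical search approach for nonconvex optimization problems,'' \emph{IEEE Trans. Autom. Control}, vol. 46, 2001.
\bibitem{LoPE} M. Zhao, M. Le Treust, and T. J. Oechtering, ``Low-power optimal strategy for Witsenhausen counterexample,'' arXiv:2509.02381.
\bibitem{CW} B. Chen and G. W. Wornell, ``Quantization index modulation: A class of provably good methods for digital watermarking and information embedding,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.
\bibitem{ESZ} U. Erez, S. Shamai, and R. Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{GP} H. Gish and J. N. Pierce, ``Asymptotically efficient quantizing,'' \emph{IEEE Trans. Inf. Theory}, vol. 14, 1968.
\bibitem{ZF} R. Zamir and M. Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol. 38, 1992.
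\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{LT} M. Le Treust, ``Empirical coordination with channel feedback and strictly causal or causal encoding,'' arXiv:1506.04814.
\bibitem{Cs} I. Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol. 9, 1974.
\bibitem{Stam} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inform. Control}, vol. 2, 1959.
\end{thebibliography}

\newpage
\onecolumn
\section*{Appendix}

Dividing all signals by $\sqrt N$, we assume $N=1$ throughout. The converses bound $P+kS$ for a large weight $k$. The information constraint receives a multiplier $\lambda>0$, and we write
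\[
b=k/\lambda,\qquad L=k^{1/4}.
\]
The positive constants $c,C$ may change from line to line.

\subsection{Two facts about Gaussian noise}

A \emph{mixture density} is the density $r$ of $X+Z$, where $X$ is independent of $Z$ and $\E X^2<\infty$. If $\E X^2\le\beta^2$, then
\begin{equation}\label{eq:reg}
|(\ln r)'(y)|\le|y|+\beta,\qquad -1\le(\ln r)''(y)\le(|y|+\beta)^2;
\end{equation}
compare \cite{PW}. Indeed, $(\ln r)'(y)=\E[X-y|X+Z=y]$ and $(\ln r)''(y)=\mathrm{Var}(X|X+Z=y)-1$. Moreover, $\E[(X-y)^2|X+Z=y]\le\E(X-y)^2$, because the weight $\phi(y-X)$ is a decreasing function of $(X-y)^2$.

Given a mixture density $r$, put $\psi(x)=\E\ln r(x+Z)\le0$. For a partition scheme, put
\[
M_r=-\E\psi(X_1)-h(Y|W)-H(W_2|W_1).
\]
Then $M_r$ is affine under time-sharing, and $M_r\ge M$, with equality if $r$ is the density of $Y$.

The next lemma is a uniform version of the low-SNR expansion in \cite{GWSV}.

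\begin{lemma}\label{lem:snr}
Let $G$ be independent of $Z$, with $\E G=0$ and $|G|\le\rho\le1$. Write $m_i=\E G^i$ and $v=m_2$. Then $\mmse(G|G+Z)=\frac v{1+v}-\mathcal E$, where $\mathcal E\ge0$ and, with an absolute constant $C$,
\[
\sqrt{\mathcal E}\le\frac{|m_3|}{\sqrt2}+\frac{|m_4-3v^2|}{\sqrt6}+C\rho\,m_4 .
\]
If $G$ is uniform with variance $\sigma^2$, then $\mathcal E=(\frac6{25}+o(1))\sigma^8$ as $\sigma\to0$.
\end{lemma}

\begin{proof}
Let $r$ be the density of $G+Z$, and let $f(y)=\E[G|G+Z=y]-vy/(1+v)$. By orthogonality, $\mathcal E=\int f^2r$. Taylor's formula and $v\,\E|G|^3\le\rho v^2\le\rho m_4$ give
\[
(1+v)r(y)f(y)=\E[G\phi(y-G)]+v\,\E\phi'(y-G)
=\frac{m_3}2\phi''(y)-\frac{m_4-3v^2}6\phi'''(y)+O\Big(\rho m_4\sup_{|t|\le1}|\phi^{(4)}(y-t)|\Big).
\]
Jensen's inequality gives $r\ge e^{-v/2}\phi\ge(1+v)^{-2}\phi$. So $\sqrt{\mathcal E}$ is at most the norm of the right side in $L^2(dy/\phi)$. In that space $\phi''$ and $\phi'''$ have norms $\sqrt2$ and $\sqrt6$, and the supremum has finite norm. This proves the bound.

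For uniform $G$ we have $m_3=0$ and $m_4-3v^2=-\frac65\sigma^4$, so $\limsup\sigma^{-8}\mathcal E\le\frac6{25}$. Also $\sigma^{-4}rf\to\phi'''/5$ and $r\to\phi$ pointwise. Fatou's lemma gives the matching lower limit.
\end{proof}

\subsection{A lower bound for all control designs}

Let $\nu$ denote a probability measure on pairs $(u,y)$ of the form $\nu_y(du)\,dy$, and let $\bar\nu$ be its $u$-marginal. Define
\[
F(x)=-\E\ln\int e^{-b(x-u)^2}\nu_{x+Z}(du),\qquad
\Gamma_\nu(x_0,x)=(x_0-x)^2+\lambda\psi(x)+\lambda F(x).
\]
Divide the inner integral by $\phi(Z)$ and apply Jensen's inequality. This shows that $F(x)$ is well defined, possibly $+\infty$, and that
\begin{equation}\label{eq:F}
F(x)\ge h(Z)-\ln\bar m(x),\qquad\text{where }\ \bar m(x)=\int e^{-b(x-u)^2}\bar\nu(du)\le1 .
\end{equation}

The following lemma combines a chain-rule argument of the kind used in \cite{CKM,LT} with the variational form of the rate-distortion function \cite{Cs}. We use it only for densities $r$ that satisfy \eqref{eq:R} below. For those, $\inf_x\Gamma_\nu(x_0,x)$ is bounded below by a quadratic function of $x_0$, so its expectation is defined.

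\begin{lemma}\label{lem:dual}
For such $r$, every pair $(P,S)$ that is achievable with feedback satisfies
\[
P+kS\ge\inf_\nu\ \E\inf_x\Gamma_\nu(X_0,x).
\]
\end{lemma}

\begin{proof}
Take a design with finite costs. Let $\Omega$ be the encoder's independent randomness, and let $\Pi_t=(X_0^{t-1},Y^{t-1},\Omega)$. Then $X_{0,t}$ is independent of $\Pi_t$, and $X_{1,t}$ is a function of $(X_{0,t},\Pi_t)$. Put $\iota_t=I(X_0^{t-1},\Omega;Y_t^n|Y^{t-1})$. These numbers are finite because the power is finite, and $\iota_{n+1}=0$. Data processing and the chain rule give
\begin{align*}
I(X_{0,t};U_{2,t},Y_t|\Pi_t)&\le I(X_{0,t};Y_t^n|\Pi_t)=I(X_0^t,\Omega;Y_t|Y^{t-1})+\iota_{t+1}-\iota_t\\
&\le-\E\psi(X_{1,t})-h(Z)+\iota_{t+1}-\iota_t .
\end{align*}
Therefore
\begin{equation}\label{eq:chain}
\sum_{t=1}^n\big[I(X_{0,t};U_{2,t},Y_t|\Pi_t)+h(Z)+\E\psi(X_{1,t})\big]\le0 .
\end{equation}

Now fix $t$, condition on a value of $\Pi_t$, and drop the time index. Let $\nu$ be the law of $(U_2,Y)$, and write $\nu_y=q(y)K_y$ with $K_y$ a probability measure. Given $X_0=x_0$, the state is some number $x$, and
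\[
\mathrm{KL}(\mathcal P_{U_2,Y|x_0}\|\nu)=-h(Z)-\E\ln q(x+Z)+\E\big[\mathrm{KL}(\mathcal P_{U_2|x_0,Y}\|K_Y)\,\big|\,x_0\big].
\]
Every probability measure $\mu$ satisfies Gibbs' inequality $\mathrm{KL}(\mu\|K_y)+b\int(x-u)^2d\mu\ge-\ln\int e^{-b(x-u)^2}dK_y$. Averaging over $x_0$ yields
\[
I(X_0;U_2,Y)+h(Z)+b\,\E(X_1-U_2)^2\ge\E F(X_1).
\]
Hence $\E U_1^2+k\E(X_1-U_2)^2+\lambda[I(X_0;U_2,Y)+h(Z)+\E\psi(X_1)]$ is at least the infimum in the lemma. Average over $\Pi_t$ and $t$, use \eqref{eq:chain}, and let $n\to\infty$.
\end{proof}

\subsection{Rounding to a partition scheme}

We first show that, near one point, a mixture of narrow Gaussian kernels is dominated by a single kernel with the same total weight.

\begin{lemma}\label{lem:one}
Let $\omega$ be a finite nonzero measure on $[t-\delta,t+\delta]$ with total mass $|\omega|$. Let $\bar u$ be the mean of the probability measure $\mu$ proportional to $e^{-b(u-t)^2}\omega(du)$. If $\rho\le\delta$ and $4b\rho\delta\le1$, then
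\[
\int e^{-b(x-u)^2}\omega(du)\le|\omega|\,e^{-b(x-\bar u)^2}\qquad\text{whenever }|x-t|\le\rho .
\]
\end{lemma}

\begin{proof}
Take $t=0$. Let $v$ be the variance of $\mu$, and let $\zeta=\int e^{-bu^2}d\omega$. By Jensen's inequality, $|\omega|/\zeta=\int e^{bu^2}d\mu\ge e^{b(\bar u^2+v)}$. On the support of $\mu$ we have $|2bx(u-\bar u)|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\int e^{2bx(u-\bar u)}d\mu\le e^{4b^2\rho^2v}\le e^{bv}.
\]
The integral in the lemma equals $\zeta e^{-bx^2+2bx\bar u}\int e^{2bx(u-\bar u)}d\mu$, and the claim follows.
\end{proof}

The next lemma is the core of the converse. The states in use are grouped into blocks. A narrow block is handled by Lemma \ref{lem:one}. A wide block uses the mass of $\nu$ so inefficiently that it can be collapsed to one point at no loss.

\begin{lemma}\label{lem:round}
There are absolute constants $c,C_0>0$ with the following property. Let $\ell\ge1$ and $b\ge C_0\ell^2$. Let $A\subset\mathbb R$ be a finite set on which $F$ is finite, and suppose that $|F(x)-F(x')|\le\ell|x-x'|$ for all $x,x'\in A$ with $|x-x'|\le1$.

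Then $A$ splits into blocks $A_j$ of consecutive points, each of diameter at most $1$, and there are maps $x\mapsto\tilde x$ from $A_j$ to itself and functions $q_j\ge0$ and $u_j$ on $\mathbb R$, such that:
\begin{enumerate}
\item[(i)] the set $\{\tilde x:x\in A_j\}$ has diameter at most $40\ell/b$;
\item[(ii)] $\E\big[-\ln q_j(\tilde x+Z)+b(\tilde x-u_j(\tilde x+Z))^2\big]+\ell|\tilde x-x|\le F(x)$ for all $x\in A_j$;
\item[(iii)] $\sum_j\int q_j\le1+8e^{-cb/\ell^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho=40\ell/b$ and $\eta=1/(1000\ell)$. Choose $C_0$ so large that $\rho\le\eta$ and $e^{-b\eta^2/4}\le\frac1{10}$.

\emph{Blocks.} Mark the grid intervals $[i\eta,(i+1)\eta)$ that meet $A$, and consider the maximal runs of consecutive marked intervals. A run of at most four intervals is \emph{short} and forms one piece. Any other run is \emph{long}, and we cut it into pieces of five to nine intervals. Let $A_j$ be the part of $A$ in the $j$th piece, let $d_j\le9\eta$ be its diameter, and let $O_j$ be the open $\eta/2$-neighborhood of the piece. Sets $O_j$ from different runs are disjoint, and a point lies in at most two sets $O_j$ of a long run.

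We will obtain $\int q_j=\int w_j\,d\bar\nu$ for weights $w_j$ that satisfy
\begin{equation}\label{eq:w}
w_j(u)\le\begin{cases}1&\text{if $u\in O_j$ and the run is short},\\ \frac12&\text{if $u\in O_j$ and the run is long},\\ 2e^{-b\dist(u,A_j)^2}&\text{if }u\notin O_j.\end{cases}
\end{equation}
Then, for every $u$,
\[
\sum_jw_j(u)\le1+4\sum_{i\ge0}e^{-b\eta^2(i+1/2)^2}\le1+8e^{-b\eta^2/4},
\]
which proves (iii).

\emph{Narrow blocks, $d_j\le\rho$.} Such a block comes from a short run. Fix $t\in A_j$, so that $O_j\subset[t-5\eta,t+5\eta]$. Let $\omega_y$ be the restriction of $\nu_y$ to $O_j$, plus an atom at $t$ of mass $2\int_{O_j^c}e^{-b\dist(u,A_j)^2}\nu_y(du)$. We have $4b\rho\cdot5\eta=0.8$, and so $e^{-b\rho^2}\ge\frac12$. Thus, for every $x\in A_j$,
\[
\int e^{-b(x-u)^2}\nu_y(du)\le\int e^{-b(x-u)^2}\omega_y(du)\le q_j(y)\,e^{-b(x-u_j(y))^2}.
\]
Here $q_j(y)=|\omega_y|$, and $u_j(y)$ is the point given by Lemma \ref{lem:one}, or $t$ if $\omega_y=0$. With $\tilde x=x$, properties (i), (ii) and \eqref{eq:w} hold.

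\emph{Wide blocks, $d_j>\rho$.} For a short run, let $\mathcal T_j$ consist of the two extreme points of $A_j$. For a long run, let $\mathcal T_j$ consist of one point of $A_j$ from each of the first, third and fifth intervals of the piece. Put
\[
w_j(u)=\frac{e^{2\ell d_j}}{|\mathcal T_j|}\sum_{t\in\mathcal T_j}e^{-b(t-u)^2},\qquad \pi_j=\int w_j\,d\bar\nu .
\]
Some $t\in\mathcal T_j$ has $\bar m(t)\le e^{-2\ell d_j}\pi_j$. By \eqref{eq:F} and the Lipschitz assumption,
\[
F(x)\ge F(t)-\ell d_j\ge h(Z)-\ln\pi_j+\ell d_j\qquad\text{for all }x\in A_j.
\]
So (i) and (ii) hold with $\tilde x=t$, $u_j\equiv t$ and $q_j(y)=\pi_j\phi(y-t)$.

It remains to check \eqref{eq:w}. Its last case holds because $2\ell d_j\le0.018$. For a long run, at most one point of $\mathcal T_j$ is closer than $\eta/2$ to $u$, so $w_j\le e^{0.018}(1+\frac2{10})/3<\frac12$. For a short run, put $z=bd_j^2/4$. Since $d_j>\rho$, we have $z\ge10\ell d_j$. One of the two extreme points is at distance at least $d_j/2$ from $u$, so
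\[
w_j(u)\le e^{2\ell d_j}\,\frac{1+e^{-z}}2\le\exp\Big(2\ell d_j-\frac{\min\{z,1\}}4\Big)\le1 .\qedhere
\]
\end{proof}

For a partition scheme with constant $W_1$, we call the level sets of $x_0\mapsto W_2$ its \emph{cells}.

\begin{proposition}\label{prop:red}
Let $B\ge1$, $Q\ge1/B$ and $\lambda\in[1/B,B]$. Suppose that the mixture density $r$ satisfies, for all $x,x'$,
\begin{equation}\label{eq:R}
\psi(x')-\psi(x)\le\frac{(x-x')^2}{4\lambda}+B\Big(L^2+\frac{x'^2}Q\Big),\qquad|\psi'(x)|\le B\Big(1+\frac{|x|}{\sqrt Q}\Big).
\end{equation}
There are $c,C,k_0>0$, depending only on $B$, such that for $k\ge k_0$ and every $\nu$, some partition scheme with constant $W_1$ satisfies
\begin{equation}\label{eq:red}
P+kS-\lambda M_r\le\E\inf_x\Gamma_\nu(X_0,x)+e^{-c\sqrt k}.
\end{equation}
In this scheme $|X_1-X_0|\le CL$, and each cell is of one of two types:
\begin{enumerate}
\item[(I)] an interval in $[-L\sqrt Q,L\sqrt Q]$, of length at most $CL$, on which $X_1$ varies by at most $Ck^{-3/4}$;
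\item[(II)] a subset of a unit interval, on which $X_1$ is constant.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $F$ is finite somewhere; otherwise rounding $X_0$ to the nearest integer will do. The infimum over $x$ is unchanged if we restrict it to a countable dense subset of the graph of $\psi+F$ over $\{F<\infty\}$. By monotone convergence, there is a finite set $A^0\subset\{F<\infty\}$ such that $\Gamma_0(x_0)=\min_{x\in A^0}\Gamma_\nu(x_0,x)$ satisfies
\[
\E\Gamma_0(X_0)\le\E\inf_x\Gamma_\nu(X_0,x)+e^{-L^2}.
\]
Let $\xi(x_0)$ be the smallest minimizer. It is nondecreasing, because the only term of $\Gamma_\nu$ that couples $x_0$ and $x$ is $-2x_0x$.

\emph{Step 1: a fallback quantizer.} For $i\in\mathbb Z$, let $\pi_i'=e^{-L^2}\int e^{-(i-u)^2/(16\lambda)}\bar\nu(du)$. Then $\sum_i\pi'_i\le Ce^{-L^2}$. Given $x_0$, let $i$ be the nearest integer and let $x=\xi(x_0)$. We have
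\[
(x-i)^2\le2(x-x_0)^2+\tfrac12,\qquad (i-u)^2\le4(x-x_0)^2+1+2(x-u)^2 .
\]
For $k\ge1$, the second inequality and \eqref{eq:F} give
\[
\lambda(h(Z)-\ln\pi_i')\le\lambda F(x)+\tfrac14(x-x_0)^2+CL^2.
\]
The first inequality and \eqref{eq:R} give $\lambda\psi(i)\le\lambda\psi(x)+\frac12(x-x_0)^2+C(L^2+x_0^2/Q)$. Thus, for some $C_1\ge1$,
\begin{equation}\label{eq:fall}
\Gamma_1(x_0):=(x_0-i)^2+\lambda[\psi(i)+h(Z)-\ln\pi_i']\le\Gamma_0(x_0)-\tfrac14(\xi(x_0)-x_0)^2+C_1\Big(L^2+\frac{x_0^2}Q\Big).
\end{equation}
Put $R=\sqrt{8C_1}\,L$. If $|x_0|\le L\sqrt Q$ and $|\xi(x_0)-x_0|>R$, then $\Gamma_1(x_0)\le\Gamma_0(x_0)$.

\emph{Step 2: the other states.} Let
\[
A=\{\xi(x_0):\ |x_0|\le L\sqrt Q,\ |\xi(x_0)-x_0|\le R+1\}.
\]
By \eqref{eq:R}, for $|x_0|\le L\sqrt Q$ the function $x\mapsto(x_0-x)^2/\lambda+\psi(x)$ is $\ell$-Lipschitz on $|x-x_0|\le R+2$, with $\ell=CL\ge1$. Let $x=\xi(x_0)$ be as in the definition of $A$, and let $x'\in A$ satisfy $|x-x'|\le1$. From $\Gamma_\nu(x_0,x)\le\Gamma_\nu(x_0,x')$ we get $F(x)-F(x')\le\ell|x-x'|$. The roles of $x$ and $x'$ can be exchanged. Since $b/\ell^2\ge c\sqrt k$, Lemma \ref{lem:round} applies for large $k$.

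\emph{Step 3: the scheme.} The cells of type (I) are
\[
E_j=\{x_0:\ |x_0|\le L\sqrt Q,\ \xi(x_0)\in\conv A_j,\ \dist(x_0,\conv A_j)\le R\}.
\]
They are disjoint, and each is an intersection of three intervals. For $x_0\in E_j$, the point $x=\xi(x_0)$ is within $R+1$ of $x_0$. It therefore lies in $A$, and hence in $A_j$. We set $X_1=\tilde x$ and attach the pair $(q_j,u_j)$ to the cell.

All remaining $x_0$ are grouped by their nearest integer $i$ into cells of type (II). There we set $X_1=i$ and attach the pair $(\pi_i'\phi(\cdot-i),i)$. A remaining point with $|x_0|\le L\sqrt Q$ must have $|\xi(x_0)-x_0|>R$. The entropy $H(W_2)$ is finite, since there are finitely many $E_j$ and the integer part of $X_0$ has finite entropy.

Write $(q_w,u_w)$ for the pair attached to cell $w$. Gibbs' inequality and the definition of the MMSE give
\[
H(W_2)+h(Y|W_2)\le-\E\ln q_{W_2}(Y)+\ln\sum_w\int q_w,\qquad S\le\E(X_1-u_{W_2}(Y))^2 .
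\]
Given $X_0=x_0$, consider the expectation of
\[
(X_0-X_1)^2+\lambda\psi(X_1)+\lambda\big[-\ln q_{W_2}(Y)+b(X_1-u_{W_2}(Y))^2\big].
\]
On a cell of type (I) it is at most $\Gamma_0(x_0)$, by (ii) and the Lipschitz bound of Step 2. On a cell of type (II) it equals $\Gamma_1(x_0)$. Using \eqref{eq:fall} and (iii), we obtain
\[
P+kS-\lambda M_r\le\E\Gamma_0(X_0)+C_1\E\Big[\Big(L^2+\frac{X_0^2}Q\Big)\mathbf 1\{|X_0|>L\sqrt Q\}\Big]+Ce^{-c\sqrt k}.
\]
The Gaussian tail term is at most $Ce^{-cL^2}$, and $L^2=\sqrt k$. This proves \eqref{eq:red}.
\end{proof}

\subsection{Full derivation for Theorem \ref{thm:main}}

In this subsection constants may depend on $Q$, but not on $k$. Let $\Jfb(k)$ be the infimum of $P+kS$ over the pairs achievable with feedback. Let $\Jdet(k)\ge\Jfb(k)$ be its infimum over admissible partition schemes. Let $\Jz(k)$ be the infimum of $P-D/(k+1)$ over admissible ZEC schemes.

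We use the \emph{signaling scheme} $X_1=W_1\sim\mathcal N(0,1)$ with constant $W_2$. It is a ZEC scheme with power $Q+1$ and margin $\frac12\ln2$.

\begin{lemma}\label{lem:mult}
Let $k\ge1$. Consider either the class of partition schemes, with $\Phi=P+kS$ and $J=\Jdet(k)$, or the class of ZEC schemes, with $\Phi=P-D/(k+1)$ and $J=\Jz(k)$. There are $\lambda$ and $r$ that satisfy the hypotheses of Proposition \ref{prop:red}, with $B$ depending only on $Q$, such that
\[
\Phi-\lambda M_r\ge J-Ce^{-\sqrt k}
\]
for every scheme in the class, admissible or not.
\end{lemma}

\begin{proof}
In both cases $\Phi\ge(P+S)/2$. So \eqref{eq:basic} and the scheme $X_1=0$ give $J_{\min}:=Q/(4+16Q)\le J\le Q$. Time-sharing makes the problem convex, and the signaling scheme has positive margin. Lagrange duality therefore gives $\lambda\ge0$ such that
\begin{equation}\label{eq:lag}
\Phi-\lambda M\ge J\quad\text{for every scheme in the class.}
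\end{equation}
Applying \eqref{eq:lag} to the signaling scheme gives $\lambda\le2(Q+1)/\ln2$. Applying it to a fixed uniform quantizer with $P\le J_{\min}/2$ and entropy $H$ gives $\lambda\ge J_{\min}/(2H)$.

Take admissible schemes with $\Phi_n\to J$. Eventually $P_n\le4Q$, so their states have second moment at most $9Q$. Along a subsequence the laws of these states converge weakly. Their output densities $r_n$ then converge pointwise to a mixture density $r_\infty$, for which $\beta^2=9Q$ is valid in \eqref{eq:reg}.

Fix any scheme in the class, with output density $r_Y$. Time-share it, with weight $\theta\in(0,1)$, with the $n$th scheme. The resulting output density is $\hat r=(1-\theta)r_n+\theta r_Y$, so the resulting margin equals $M_{\hat r}$. This functional is affine, and it is nonnegative on the $n$th scheme. Hence \eqref{eq:lag} gives
\[
J\le(1-\theta)\Phi_n+\theta(\Phi-\lambda M_{\hat r}),
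\]
where the last term refers to the fixed scheme. That term depends on $\hat r$ only through $\lambda\E\ln\hat r(Y)$, and $\ln\hat r\le0$. Let $n\to\infty$, rearrange and divide by $\theta$, and then let $\theta\to0$. The reverse Fatou lemma, used in both limits, gives $\Phi-\lambda M_{r_\infty}\ge J$.

Finally, let $r$ be the mixture of $r_\infty$, with weight $1-e^{-L^2}$, and the $\mathcal N(0,1+4\lambda)$ density, with weight $e^{-L^2}$. Then $M_r\le M_{r_\infty}+Ce^{-L^2}$. Also
\[
0\le-\psi(x)\le L^2+C+\frac{x^2}{8\lambda},\qquad x^2\le2(x-x')^2+2x'^2,
\]
which gives the first part of \eqref{eq:R}. The second part follows from \eqref{eq:reg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: partition schemes suffice.} Combine Lemma \ref{lem:dual}, Proposition \ref{prop:red} and the first case of Lemma \ref{lem:mult}. For large $k$, this gives
\begin{equation}\label{eq:J1}
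0\le\Jdet(k)-\Jfb(k)\le Ce^{-c\sqrt k}.
\end{equation}

\emph{Step 2: removing the slope.} Now take $\lambda$ and $r$ from the second case of Lemma \ref{lem:mult}, and consider a scheme produced by Proposition \ref{prop:red}. Put $T=\E[X_1|W]$ and $G=X_1-T$, so that $|G|\le\rho:=Ck^{-3/4}$. Let $P'$, $D$ and $M_r'$ refer to the ZEC scheme with the same $W$ and with state $T$.

We have $\psi''\ge-1$ by \eqref{eq:reg}, and $h(Y|W)\ge h(Z)$. Hence $M_r\le M_r'+\rho^2/2$. Lemma \ref{lem:snr}, applied in each cell, gives $S\ge\E G^2-C\rho^4$. Since $\E[G|W]=0$,
\[
P+k\E G^2=P'-2\E\big[(X_0-\E[X_0|W])G\big]+(k+1)\E G^2\ge P'-\frac D{k+1}.
\]
Thus
\[
P+kS-\lambda M_r\ge P'-\frac D{k+1}-\lambda M_r'-Ck^{-3/2}\ge\Jz(k)-Ck^{-3/2}.
\]
By Lemma \ref{lem:dual} and \eqref{eq:red}, we conclude that $\Jfb(k)\ge\Jz(k)-Ck^{-3/2}$.

\emph{Step 3: adding the slope.} Take an admissible ZEC scheme with $P\le4Q$; such schemes suffice to approach $\Jz(k)$. Let $T$ be its state and $r$ the density of $Y=T+Z$. Apply \eqref{eq:sloped} with $\alpha=1/(k+1)$, and put $G=\alpha(X_0-\E[X_0|W])$. The new weighted cost is at most $P-D/(k+1)$, and the new output is $Y+G$. Because $r(y)=\E\phi(y-T)$, the variational lower bound on mutual information gives
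\[
I(W;Y+G)\ge\E\ln\frac{\phi(Z+G)}{r(Y+G)}=-h(Z)-\tfrac12\E G^2-\E\ln r(Y+G).
\]
Let $\zeta=|G|(|Y|+|G|+3\sqrt Q)$. By \eqref{eq:reg},
\[
|\ln r(Y+G)-\ln r(Y)-G(\ln r)'(Y)|\le\min\{2\zeta,\zeta^2\}\le2\zeta^{3/2}.
\]
The linear term has mean zero, since $\E[G|W,Z]=0$. H\"older's inequality gives $\E\zeta^{3/2}\le C(\E G^6)^{1/4}\le Ck^{-3/2}$. So the new margin is at least $-Ck^{-3/2}$. Time-sharing with the signaling scheme, with weight $Ck^{-3/2}$, restores admissibility. Hence $\Jdet(k)\le\Jz(k)+Ck^{-3/2}$.

\emph{Step 4: the expansion in $k$.} Definition \eqref{eq:P0} gives $\Jz(k)\le P_0-D_0/(k+1)$. Conversely, an admissible ZEC scheme with $P-D/(k+1)\le P_0$ has $P_0\le P\le P_0+Q/(k+1)$, and therefore $D\le D_0+o(1)$. Together with Steps 2 and 3, this shows that
\begin{equation}\label{eq:J2}
\Jfb(k)\ \text{ and }\ \Jdet(k)\ \text{ both equal }\ P_0-\frac{D_0+o(1)}k\qquad(k\to\infty).
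\end{equation}

\emph{Step 5: the expansion in $S$.} For every $k$ we have $\Pfb(S)\ge\Jfb(k)-kS$. At $S=0$ this gives $\Pfb(0)\ge P_0$, while $\Pdet(0)\le P_0$ by definition. For $S>0$, the choice $k=\sqrt{D_0/S}$ gives the lower bound in \eqref{eq:sqrt}.

For the upper bound, let $-k\le0$ be a subgradient of the convex function $\Pdet$ at $S>0$. Then $\Pdet(S)=\Jdet(k)-kS$. For small $S$, the lower bound just proved yields $\Jdet(k)\ge P_0-3\sqrt{D_0S}$. Since $\Jdet$ is nondecreasing and $D_0>0$, \eqref{eq:J2} forces $k\ge c/\sqrt S$. Therefore
\[
\Pdet(S)=P_0-\frac{D_0+o(1)}k-kS\le P_0-2\sqrt{(D_0+o(1))S}.
\]
For the same $k$, we have $\Pdet(S)-\Pfb(S)\le\Jdet(k)-\Jfb(k)$. Now \eqref{eq:J1} gives \eqref{eq:exp}.
\end{proof}

\subsection{Full derivation for Theorem \ref{thm:hr}}

\begin{proof}
Let $p_0(s)=(\sqrt\kappa-\sqrt s)^2/(1-s)$. Here constants are absolute, and $o(\cdot)$ refers to $s\to0$. We write $o_Q(1)$ for a term that tends to zero as $Q\to\infty$ with $s$ fixed, uniformly over the schemes considered.

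\emph{Achievability.} Fix a small $\varepsilon>0$. In \eqref{eq:dither}--\eqref{eq:d}, choose $\sigma$ so that
\[
\frac{\sigma^2}{1+\sigma^2}=s':=s+\Big(\frac6{25}-\varepsilon\Big)s^4.
\]
The residual $X_1-T$ is uniform with variance $\sigma^2\sim s$. Estimating it optimally from $Y-T$ gives, by Lemma \ref{lem:snr}, a cost of $s'-(\frac6{25}+o(1))s^4$. This is at most $s$ for small $s$. As $Q\to\infty$, the power tends to $(\sqrt{\kappa(1+\sigma^2)}-\sigma)^2=p_0(s')$. Since $p_0'(s)\sim-\sqrt{\kappa/s}$ and $\varepsilon$ is arbitrary,
\[
\limsup_{Q\to\infty}\Pdet(s)\le p(s)+o(s^{7/2}).
\]

\emph{Converse, Step 1: the multipliers.} Put $\sigma_0=\sqrt{s/(1-s)}$ and $z_0=\sqrt{\kappa(1+\sigma_0^2)}$. Choose
\[
\lambda=2z_0(z_0-\sigma_0),\qquad k=(1+\sigma_0^2)^2\,\frac{z_0-\sigma_0}{\sigma_0}-\frac\lambda2(1+\sigma_0^2).
\]
As $s\to0$, we have $\lambda\to2\kappa\in(2,4)$ and $k\sim\sqrt{\kappa/s}$. These choices make $(z_0,\sigma_0)$ a stationary point of
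\[
\Psi(z,\sigma)=(z-\sigma)^2+\frac{k\sigma^2}{1+\sigma^2}+\frac\lambda2\ln\frac{\kappa(1+\sigma^2)}{z^2}.
\]
On the domain $z>0$, $|\sigma|\le\frac14$, the first and third terms are convex, and $\sigma^2/(1+\sigma^2)$ has second derivative at least $1$. On this domain, therefore,
\begin{equation}\label{eq:Psi}
\Psi(z,\sigma)\ge\Psi(z_0,\sigma_0)+\frac k2(\sigma-\sigma_0)^2=p_0(s)+ks+\frac k2(\sigma-\sigma_0)^2 .
\end{equation}

\emph{Step 2: one uniform cell.} Let $\rho=Ck^{-3/4}$ be the bound of Proposition \ref{prop:red} for $B=4$. For small $s$ we have $\sigma_0\le\rho\le\frac14$. Let $V$ be uniform on an interval of any length $\Delta=\sqrt{12}\,z$. Let $G$ be a function of $V$ that varies by at most $\rho$. We claim that, uniformly in $\Delta$ and $G$,
\begin{equation}\label{eq:cell}
\E(V-G)^2+k\,\mmse(G|G+Z)+\lambda[h(G+Z)-\ln\Delta]\ge p(s)+ks-o(s^{7/2}).
\end{equation}

Centering $V$ and $G$ can only decrease the left side, so assume that both have mean zero. Write $G=\sigma V/z+G_\perp$ with $\E[VG_\perp]=0$, and let $\tau^2=\E G_\perp^2$, $\tau\ge0$. Then
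\[
v=\E G^2=\sigma^2+\tau^2\le\rho^2,\qquad \E(V-G)^2=(z-\sigma)^2+\tau^2.
\]
Both $G$ and $\sigma V/z$ are bounded by $\sqrt3\rho$. Comparing their moments gives
\[
m_3=O(\rho^2\tau),\qquad m_4=\tfrac95\sigma^4+O(\rho^3\tau),\qquad m_4-3v^2=-\tfrac65\sigma^4+O(\rho^3\tau).
\]
Lemma \ref{lem:snr} yields $\sqrt{\mathcal E}\le(\frac{\sqrt6}5+C\rho)\sigma^4+C\rho^2\tau$. With $(x+y)^2\le(1+\rho)x^2+(1+1/\rho)y^2$, this becomes
\[
\mathcal E\le\big(\tfrac6{25}+C\rho\big)\sigma^8+C\rho^3\tau^2.
\]

Next, $\mmse(G|G+Z)\ge\sigma^2/(1+\sigma^2)-\mathcal E$. The Fisher information of $G+Z$ is $\mathcal I=1-\mmse(G|G+Z)$. Stam's inequality $h\ge\frac12\ln(2\pi e/\mathcal I)$ \cite{Stam} therefore gives
\[
h(G+Z)\ge\tfrac12\ln\big(2\pi e(1+\sigma^2)\big)-\mathcal E.
\]
So the left side of \eqref{eq:cell} is at least $\Psi(z,\sigma)+\tau^2-(k+\lambda)\mathcal E$. Since $k\rho^3\to0$, the terms in $\tau^2$ have a nonnegative sum for small $s$. By \eqref{eq:Psi}, the left side is then at least
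\[
p_0(s)+ks+k\Big[\tfrac12(\sigma-\sigma_0)^2-\big(\tfrac6{25}+o(1)\big)\sigma^8\Big].
\]
We have $\sigma^8\le\sigma_0^8+8\rho^7|\sigma-\sigma_0|$, so the bracket is at least $-(\frac6{25}+o(1))\sigma_0^8-C\rho^{14}$. Finally, $\rho^{14}=O(k^{-21/2})=o(\sigma_0^8)$ and $k\sigma_0^8\sim\sqrt\kappa\,s^{7/2}$. This proves \eqref{eq:cell}.

\emph{Step 3: averaging over cells.} Fix a small $s$, and let $Q\ge16$. Let $r$ be the $\mathcal N(0,Q)$ density, so that
\[
\psi(x)=-\tfrac12\ln(2\pi Q)-\frac{x^2+1}{2Q}.
\]
The hypotheses of Proposition \ref{prop:red} hold with $B=4$. Consider any scheme that it produces. Since $|X_1-X_0|\le CL$, we have $\E\psi(X_1)=-h(X_0)+o_Q(1)$. Let $\Delta_w$ be the Lebesgue measure of cell $w$. Then $H(W_2)=h(X_0)-h(X_0|W_2)\ge h(X_0)-\E\ln\Delta_{W_2}$. Hence, up to $o_Q(1)$, the quantity $P+kS-\lambda M_r$ is at least the average over $w$ of
\begin{equation}\label{eq:percell}
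\E[(X_0-X_1)^2|W_2=w]+k\,\mmse(X_1|Y,W_2=w)+\lambda[h(Y|W_2=w)-\ln\Delta_w].
\end{equation}

For a cell of type (II), \eqref{eq:percell} is at least $\lambda h(Z)>2$. This exceeds the right side of \eqref{eq:cell}, which tends to $\kappa<2$.

On a cell of type (I), the logarithm of the source density varies by at most $CL^2/\sqrt Q$. The conditional law of $X_0$ is thus a mixture that gives weight $1-o_Q(1)$ to the uniform law on the cell. The power, the MMSE and $h(Y)-h(Z)$ are nonnegative concave functionals of that law. Under the uniform law they are bounded in terms of $k$ alone. So \eqref{eq:percell} is at least its value under the uniform law minus $o_Q(1)$, and \eqref{eq:cell} applies.

Lemma \ref{lem:dual} and \eqref{eq:red} now give
\[
\liminf_{Q\to\infty}\Pfb(s)+ks\ge p(s)+ks-o(s^{7/2})-e^{-c\sqrt k}.
\]
The last term is $o(s^{7/2})$. Together with the achievability part and \eqref{eq:order}, this proves the theorem.
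\end{proof}

\subsection{Full derivation for Theorem \ref{thm:non}}

\begin{proof}
Constants may depend on $Q$. Since $P^*<Q$, a scheme \eqref{eq:non} with power at most $P^*$ has $V_1\le Q$, and its parameter $a$ lies in a fixed compact subset of $(0,\infty)$. All estimates below are uniform over these parameters.

We have $I(W_2;X_0|W_1)=\ln2-H(\chi)$ and $h(Y|W)=h(a\chi+Z)$. The margin and the estimation cost are therefore
\[
M=M_0(a,V_1)+H(\chi|a\chi+Z),\qquad S=a^2\,\mmse(\chi|a\chi+Z),
\]
where $M_0(a,V_1)=h(Y)-h(Z)-\ln2$ is the margin of the binary ZEC scheme. By de Bruijn's identity, $\partial M_0/\partial V_1$ is half the Fisher information of $Y$. That information lies between $1/\mathrm{Var}(Y)$ and $1$, so $c\le\partial M_0/\partial V_1\le\frac12$.

The event $|a\chi+Z|\le1$ has probability at least $c$. On this event the likelihood ratio of the two signs is bounded above and below, so the posterior probability of $\chi=-1$ lies in $[c\gamma,1-c]$. This gives the lower bounds in
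\[
c\gamma\le S\le C\gamma,\qquad c\gamma\ln(e/\gamma)\le H(\chi|a\chi+Z)\le\gamma\ln(e/\gamma).
\]
The upper bounds follow by ignoring the observation.

\emph{Lower bound.} Suppose that $(a,V_1,\gamma)$ is admissible and has power $P^*-\delta$. Then $M_0(a,V_1+\delta)\le0$; otherwise a binary ZEC scheme with power below $P^*$ would be admissible. Hence $M_0(a,V_1)\le-c\delta$, and admissibility requires $\gamma\ln(e/\gamma)\ge c\delta$. It follows that $S\ge c\delta/\ln(1/\delta)$.

\emph{Upper bound.} By compactness, $P^*$ is attained at some $(a^*,V^*)$. We have $V^*>0$, because $M_0(a,0)=-H(\mathsf{sign}(X_0)|Y)<0$. For $\delta<V^*$, we get $M_0(a^*,V^*-\delta)\ge-\delta/2$. For small $\delta$, the choice $\gamma=C\delta/\ln(1/\delta)$ with $C$ large restores $M\ge0$. Its estimation cost is $O(\delta/\ln(1/\delta))$.

\emph{Time-sharing.} If the average power is $P^*-\delta$, then strategies with power below $P^*$ are used for a fraction of at least $\delta/P^*$ of the time. These are affine or two-point strategies. An affine strategy with power at most $P^*$ leaves a Gaussian state of variance at least $(\sqrt Q-\sqrt{P^*})^2>0$. A two-point strategy is the case $\gamma=\frac12$ above. In both cases the estimation cost is at least a positive constant, so the average estimation cost is at least $c\delta$.
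\end{proof}

\end{document}
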